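# Three Blockable Actions Make Iterated Dominance EXP-Hard for Weakly-Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

planning, iterated dominance, smoothed analysis

## 1. INTRODUCTION

Guo and Lesser [10] study partially observable stochastic games (POSGs) in which each agent runs its own Markov decision process (MDP) and collects its own rewards. The only link is that one agent's state can make an action unavailable to another. Their MAAE algorithm prunes actions by comparing optimistic and pessimistic values. It is fast, but it may stop while dominated policies remain. Their rover experiments use at most three constrained states per agent, which suggests a question. If only a handful of actions can ever be blocked, can the elimination be carried to its end efficiently?

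Earlier work does not settle this. The NP-hardness of finding equilibria with payoff guarantees [10] and the NEXP-hardness of cooperative planning [1] both let the amount of interaction grow with the input. Iterated strict dominance takes polynomial time in normal form games, while iterated dominance can need exponentially many rounds in Bayesian games [6]. Dynamic programming prunes policies of general POSGs, at doubly exponential worst-case cost [11]. Polynomial algorithms remove dominated final actions in explicit game trees [8] and approximate equilibria of low-rank bilinear games [9]. We know of no published classification of iterated dominance by the amount of coupling.

We give one for two agents with a finite horizon and time-stamped states. Dominance is by mixed strategies, and policies may depend on history. Let $k$ be the number of state–action pairs that can be blocked. Deciding whether an action is still used after iterated strict dominance is in P for $k=0$, NP-complete for $k=1,2$, and **EXP-complete for every fixed $k\ge3$**. Hardness at $k=3$ also holds for weak and very weak dominance, for every elimination order, and for the local policies of [10]. Since P $\neq$ EXP, no polynomial-time refinement of MAAE can always finish the elimination.

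We then show that this hardness is fragile. For fixed $k$, we give an exact algorithm for iterated strict dominance that runs in **polynomial time with high probability when the rewards carry independent noise of inverse-polynomial size**. It also solves the equilibrium problem of [10] in this setting.

The algorithm and the NP bound concern history-dependent policies, and they count an action once for each time step at which it can be blocked. The degree of the polynomial grows quickly with $k$, so we make no claim of practical efficiency.

## 2. FORMAL MODEL

A game is a tuple $\langle\{S_i\},\{s_i^0\},\{A_i\},\{B_i\},\{P_i\},\{R_i\}\rangle$, $i=1,2$, given by explicit tables with rational entries.

- The state set $S_i$ is divided into layers $0,\dots,T-1$, one per time step. The initial distribution $s_i^0$ is on layer 0.
- For states $s_1,s_2$ in the same layer, $B_i(s_1,s_2)\subseteq A_i$ is the nonempty set of actions available to agent $i$.
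- $P_i(s'|s,a)$ moves agent $i$ to the next layer. The agents' random draws are independent.
- $R_i(s,a)$ is the local reward. Each agent maximizes its expected total.

For a local state $s$, let $A_{opt}(s)$ and $A_{pes}(s)$ be the union and intersection of the action sets that can occur there. The state is *constrained* if they differ.

DEFINITION 1. *A pair $(s,a)$ is* blockable *if $a\in A_{opt}(s)\setminus A_{pes}(s)$. We write $k$ for the number of blockable pairs of both agents together.*

For example, two rovers may explore large maps that share a bridge. If the first can find it occupied at one state and time, and the second at two, then $k=3$.

DEFINITION 2. *A* policy *maps each local history $(s^0,B^0,a^0,\dots,s^t,B^t)$ to an action in the observed set $B^t$. It is* local *if it depends only on $(s^t,B^t)$. A* belief *is a distribution over the other agent's policies.*

Policies are removed one at a time. A policy is *very weakly dominated* if a mixture of the agent's other remaining policies does at least as well against every remaining opposing policy. It is *strictly dominated* if the mixture always does better. A *complete elimination* removes very weakly dominated policies and leaves none that is strictly dominated. This covers iterated strict, weak and very weak dominance, run to the end in any order.

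A pair of policy sets is *self-supporting* if each member of either set is a best response, among all of that agent's policies, to a belief on the other set. We use two standard facts about finite two-player games [14]. A strategy is not strictly dominated if and only if it is a best response to some belief. The *survivors* of iterated strict dominance form the largest self-supporting pair.

LEMMA 1. *During a complete elimination, every belief on remaining policies has a best response that remains. The final sets are self-supporting.*

Proof: If a removed policy is a best response to the belief, so is every policy in the support of the mixture that dominates it. This proves the first claim. Each final policy is optimal among the final policies against some belief on the other final set. By the first claim, it is then optimal among all policies. □

## 3. COMPLEXITY

Two sets of policies *use* a pair $(s,a)$ if, for some choice of one policy from each set, $a$ is taken in $s$ with positive probability. The problem POSG-LIVE($k$) asks whether the survivors use a given pair, in a game with at most $k$ blockable pairs.

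THEOREM 1. *POSG-LIVE($k$) is in P for $k=0$, NP-complete for $k=1,2$, and EXP-complete for every fixed $k\ge3$.*

For $k=0$ it suffices to solve two MDPs. The other upper bounds are proved in Section 4. The main lower bound holds in a stronger form.

THEOREM 2. *For every language in EXP there is a polynomial-time map from inputs to games with three blockable pairs and one marked pair, with the following property. If the input is in the language, the marked pair is used after every complete elimination. Otherwise it is used after none. The same holds when both agents are restricted to local policies.*

The idea is to place exponentially many configurations on a parabola in a two-dimensional space of beliefs. A point on the chord between two neighbors is a feasible belief only while both neighbors remain. Convexity thus supplies the AND gates of an alternating computation. Each agent decodes its belief with a private MDP, which we build first.

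A *module* is a layered MDP without blockable pairs. It begins with a uniform draw among states called *switches*, each with actions *yes* and *no*. It ends in one of the *ports* $in_r$, $out_r$ or $idle$. The surrounding game gives $in_r$ a continuation value $\nu_r$ and gives the other ports value 0. A policy is *optimal* in the module if it maximizes expected reward plus port value.

LEMMA 2. *Let $\Phi$ be a Boolean circuit mapping vectors of $b$-bit integers to vectors of $e$ integers of $\ell$ bits. Let $\alpha$ be a rational affine function and $\eta\in(0,1/4]$ a rational. In polynomial time we can build a module with one switch per output bit such that the following holds. Read a policy's switch settings as an integer vector $o$, its* output*, and put $w_r=\alpha(\nu_r)$.*

*(a) Every policy ends in $out_r$ with probability $\kappa o_r$, where $\kappa=1/(e\ell2^{\ell+1})$.*

*(b) An optimal policy has $o=0$, or has $o\le\Phi(n)$ coordinatewise for an input $n$ with $\|w-n\|_\infty\le\eta$.*

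*(c) If $w$ is itself an input of $\Phi$, every optimal policy has $o=\Phi(w)$.*

Proof: We first express each bit as the sign of a circuit built from constants, sums, multiplication by constants, and max. Such circuits also compute min and absolute value. The bit extraction follows [7, 13].

The distance $D_t(y)$ from $y$ to $\{0,\dots,2^t-1\}$ satisfies
$$D_0(y)=|y|,\qquad D_t(y)=D_{t-1}(\min(y,\,2^t-1-y)).$$
To extract bits, for $t=b-1,\dots,0$ put
$$\beta_t=\max(0,\min(1,\,2(y-2^t)+3/2))$$
and replace $y$ by $y-2^t\beta_t$. If $y$ starts within $1/4$ of a $b$-bit integer, the $\beta_t$ are exactly its bits. Apply this to each $w_r$ and evaluate $\Phi$, with AND as min and NOT as $1-\beta$. For a given output bit, let $\psi(w)$ be the result, and set
$$f(w)=\min\big(\eta-\max_r D_b(w_r),\ \psi(w)-1/2\big).$$
If $f(w)\ge0$, then $w$ is within $\eta$ of a unique input, and the bit is 1 on that input. If $w$ is an input on which the bit is 1, then $f(w)>0$.

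Next we realize $f$ as a difference of optimal values, using the decomposition into convex functions familiar from neural networks [17]. For each gate we construct states $g,h$ and a rational $\lambda>0$ such that $V(g)-V(h)$ is $\lambda$ times the gate's value, for all $\nu$.

- For $\nu_r$, take $g=in_r$ and $h=idle$. For a constant, let $g$ pay that constant and move to $h=idle$.
- Negation swaps $g$ and $h$. Multiplication by a positive constant only changes $\lambda$.
- We can reduce $\lambda$ by preceding both states with a chance of moving to $idle$. Hence the two arguments of a gate may be given the same $\lambda$.
- For a sum, $g$ moves to $g_1$ or $g_2$ by a fair coin, and $h$ moves likewise to $h_1$ or $h_2$. This halves $\lambda$.
- For a max, use the same $h$. Let $g$ choose between a fair coin over $g_1,h_2$ and a fair coin over $g_2,h_1$. Then $V(g)-V(h)=\frac12\max_t(V(g_t)-V(h_t))$.

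This network is acyclic, and its size and the bit lengths of its numbers are polynomial.

After each switch, toss a fair coin. On heads, move to the state $g$ of its function $f$ if the choice was *yes*, and to $h$ otherwise. On tails, a *yes* for bit $t$ of output $r$ leads to $out_r$ with probability $2^{t-\ell}$, and all other cases lead to $idle$. Insert waiting states to make the module layered.

Summing over switches gives (a). Every switch is reached with positive probability, and the advantage of *yes* is $\lambda f(w)/2$. This gives (b) and (c). □

Proof of NP-hardness for $k=1$: Let $\Phi$ be a Boolean circuit with $b$ input bits and one output bit. Agent 2 runs its module. The port $in$ leads to a final state with a blockable action worth 1 and a fallback worth 0. Agent 1 has no rewards and chooses between two paths, one of which blocks the action. All its policies survive, so agent 2 may hold any blocking probability $y\in[0,1]$, and $\nu=1-y$. Choose $\alpha$ so that $w=2^by$. By Lemma 2, the survivors use *yes* exactly when $\Phi$ is satisfiable. □

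Proof of Theorem 2: Let $J=2^{m+1}$, and let $\Gamma(j,u)$ be a Boolean circuit on integers $0\le j<J$ and $0\le u<J/2$. Call a set $I$ *closed* if every $j\in I$ has a $u$ with
$$\Gamma(j,u)=1\quad\text{and}\quad 2u,\,2u+1\in I.$$

Deciding whether 0 lies in a closed set is EXP-hard. Indeed, EXP equals alternating polynomial space [5]. Take a machine that alternates existential steps with binary universal steps and always halts in an existential configuration. Let $u$ encode a universal configuration, let $2u$ and $2u+1$ name its successors, and let $\Gamma$ describe the existential steps. Reserve index 0 for the initial configuration. Give rejecting configurations no move. Send accepting ones to a reserved $u^*$ with $\Gamma(2u^*,u^*)=\Gamma(2u^*+1,u^*)=1$.

*The modules.* Put $\ell=2m+3$, $\eta=1/(2J)$ and $c_j=(j,\,J^2-j^2)$. Whenever $\Gamma(j,u)=1$, define the *target*
$$\tau(j,u)=(2J-j-1)\,c_{2u}+(j+1)\,c_{2u+1}.$$
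Both weights are positive integers, and they sum to $2J$. The first coordinate is $4Ju+j+1$, which determines $j$ and $u$.

Agent 1's circuit has two inputs of $3m+5$ bits and three $\ell$-bit outputs, all numbered from 0. It maps $\tau(j,u)$ to $c_j$ followed by a flag, which is 1 if $j=0$ and 0 otherwise. It maps all other inputs to zero. The marked pair is *yes* at the switch for the flag's lowest bit. Agent 2 has two copies of the module for the identity on one $\ell$-bit integer.

*The game.* Agent 1 runs its module while agent 2 waits. Agent 1 then tosses a fair coin $r\in\{0,1\}$ and stores the coin and its port.

At this point agent 2 chooses between *go* and *stay*, and *go* is blocked exactly when $r=1$. The action *go* starts copy 0 and pays a bonus larger than the range of agent 2's later total reward. The action *stay* starts copy 1. Agent 1 waits while the copy runs.

In the last layer, each agent has one special state. There the blockable action *collect* pays 1 and the fallback pays 0.

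- Agent 1 is in its special state if its port was $in_r$. It blocks agent 2's *collect* if its port was $out_r$.
- Agent 2 is in its special state if its port was $in$. It blocks agent 1's *collect* if its port was $out$.

There are no other choices or rewards, so $k=3$.

*Best responses.* Call a policy of agent 2 *regular* if it takes *go* when possible. Every best response is regular. A regular policy runs copy $r$, and we write $(o_0,o_1)$ for the outputs of its two copies.

Let $\bar o$ be the opponent's mean output under a belief, and let $\kappa_i$ be agent $i$'s constant from Lemma 2(a). Against a belief on regular policies, agent 1's port $in_r$ is worth $(1-\kappa_2\bar o_r)/2$. The coin is independent of agent 1's port, so the port $in$ of agent 2's copy $r$ is worth $1-\kappa_1\bar o_r$. Choose the affine functions so that agent 1 reads $w=2J\bar o$ and copy $r$ reads $w=\bar o_r$.

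Best responses to these beliefs are optimal in their modules, so Lemma 2 applies to them. Their value is attained by a local policy: play the modules by dynamic programming, and take *go* and *collect* when possible. The argument below therefore applies to local policies as well.

*Suppose that 0 lies in a closed set $I$.* We claim that throughout the elimination, for every $j\in I$, agent 1 retains a policy with output $c_j$ and the correct flag, and agent 2 retains a regular policy with output $c_j$. This holds initially.

Suppose a policy of agent 2 is removed. Agent 1 still has a policy with output $c_j$. By Lemma 1 a best response to it remains, and by Lemma 2(c) that response has output $c_j$.

Suppose a policy of agent 1 is removed. For $j\in I$, choose $u$ as in the definition of a closed set. Agent 2 still has regular policies with outputs $c_{2u}$ and $c_{2u+1}$, and some mixture of them has $2J\bar o=\tau(j,u)$. A best response to this mixture remains, and it has output $c_j$ and the correct flag.

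This proves the claim. Taking $j=0$ shows that the marked pair is used.

*Suppose that the marked pair is used after a complete elimination.* The final sets are self-supporting, so agent 2's final policies are regular. Let $I$ contain each $j$ for which some belief on these policies puts $2J\bar o$ within $\eta$ of a target $\tau(j,u)$. Lemma 2(b), applied to the flag, gives $0\in I$. We show that $I$ is closed.

For an index $h$, put $L_h(y)=2hy_0+y_1$ and $d_h=J^2+h^2-1$. Then
$$L_h(c_j)=d_h+1-(h-j)^2.$$
Let $h\notin I$. By Lemma 2(b), every final output of agent 1, ignoring the flag, is zero or lies below some $c_j$ with $j\in I$. Hence it satisfies $L_h\le d_h$.

Each final policy of agent 2 responds optimally to a mixture of those outputs. By Lemma 2(b), its output exceeds their mean by at most $\eta$ in each coordinate. Thus
$$L_h(o)\le d_h+(2h+1)\eta<d_h+1.$$
Since $L_h(o)$ is an integer, $L_h(o)\le d_h$.

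Now let $j\in I$, witnessed by $\bar o$ and $\tau(j,u)$. Suppose some $h\in\{2u,2u+1\}$ is not in $I$. Then $L_h(2J\bar o)\le2Jd_h$. On the two points defining the target, $L_h$ takes the values $d_h$ and $d_h+1$, so $L_h(\tau(j,u))\ge2Jd_h+1$. But $L_h$ varies by at most $(2h+1)\eta<1$ between points at distance at most $\eta$. This contradiction shows that $I$ is closed. □

## 4. THE CELL ELIMINATION ALGORITHM

The games above depend on exponentially small payoff differences. We now give an exact algorithm that is fast when near-ties are rare. Like MAAE, it prunes with upper and lower bounds on action values, but it computes separate bounds for each small region of beliefs.

We summarize the other agent by a short vector, as in coverage sets [3] and influence-based abstraction [16]. We represent policies by flows, as in the sequence form [12]. Fix $k$, put $M=3^{k+1}$, and let $N$ be the total number of state–action pairs. All plays have the same length, so we may rescale rewards into $[0,1]$.

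**Records and flows.** The *record* $\rho$ of a history has one mark for every blockable pair up to the current layer. An agent's own pair is marked *unvisited*, *free* or *blocked*. A pair of the other agent is marked *free* or *blocked*, according to whether this agent's state would block it. Each agent has at most $M$ records.

A *node* $v=(s,\rho)$ consists of the last state and the record of a history. It determines the available set $B(v)$. For $s'$ in the next layer, let $\mathrm{succ}(v,s')$ contain the nodes obtained by appending $s'$ with each action set that can occur there. Any two such sets are equal or disjoint. We treat the initial draw as a move from a root with an empty record, one action and no reward.

The *weight* of a history is the product of its local transition probabilities. The *flow* $x(v,a)$ of a policy is the total weight of the histories that follow the policy, end at $v$, and continue with $a$. It is 1 at the root, and at each other node $v'=(s',\rho')$,
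$$\sum_{a'}x(v',a')=\sum_{(v,a):\,v'\in \mathrm{succ}(v,s')}P_i(s'|s,a)\,x(v,a).\tag{1}$$
Conversely, every nonnegative solution $x$ with root value 1 is a mean of policy flows that vanish wherever $x$ does. To see this, draw an action independently at each node, with probabilities proportional to $x(v,\cdot)$ when these are not all zero.

**Influences.** Records of the two agents in the same layer are *compatible* if no pair is free in one and blocked in the other. Two histories that follow the agents' policies occur together with probability equal to the product of their weights if their records are compatible. Otherwise they never occur together.

The *influence* of an opposing policy assigns to each record $\rho$ the total opposing flow $z(\rho)$ through the compatible nodes of a layer. This is the probability that the opponent, run alone with its actions blocked as $\rho$ prescribes, produces the observations in $\rho$. It therefore depends only on $\rho$, and for every $v=(s,\rho)$ and $s'$,
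$$\sum_{(s',\rho')\in\mathrm{succ}(v,s')}z(\rho')=z(\rho).\tag{2}$$
Influence is linear in the opposing flow and extends to beliefs by averaging.

The payoff of a flow $x$ is $\sum x(v,a)z(\rho)R_i(s,a)$. Define
$$Q_z(v,a)=z(\rho)R_i(s,a)+\sum_{s'}P_i(s'|s,a)\sum_{v'\in\mathrm{succ}(v,s')}V_z(v'),$$
where $V_z(v)=\max_{a\in B(v)}Q_z(v,a)$. By (1), the payoff equals
$$V_z(\mathrm{root})-\sum_{v,a}x(v,a)\big(V_z(v)-Q_z(v,a)\big).$$
So a flow is a best response exactly when it uses only maximizers of $Q_z$. By (2), all actions tie wherever $z(\rho)=0$.

**Cells.** A *cell* $F=(W,f)$ consists of a set $W$ of records and a nonempty set $f(v)\subseteq B(v)$ at each node. It defines two sets.

- $X(F)$ contains the flows that use only actions of $f(v)$ at nodes whose record is in $W$.
- $Z(F)$ contains the vectors $z$ that vanish outside $W$ and for which, at every $v$, all actions of $f(v)$ maximize $Q_z(v,\cdot)$.

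Both have linear descriptions of polynomial size. For $Z(F)$, introduce variables $V(v)$ and impose the Bellman inequalities, with equality on $f(v)$.

If an influence $z$ lies in $Z(F)$, then every flow in $X(F)$ is a best response to it. We say that $F$ *fits* $z$ if, in addition, $X(F)$ contains all best responses to $z$.

A *forecast* $p$ assigns a probability distribution to each set $\mathrm{succ}(v,s')$. We have $p(v')=1$ unless the state of $v'$ is constrained. A node with a constrained state is determined by its record, so a forecast has at most $M$ variable entries. It defines an ordinary MDP with action values
$$Q^p(v,a)=R_i(s,a)+\sum_{s'}P_i(s'|s,a)\sum_{v'\in\mathrm{succ}(v,s')}p(v')\max_{a'\in B(v')}Q^p(v',a').$$

The algorithm appears in Table 1.

---

Given an integer $G\ge1$, put $\theta=2MT^2/G$. Perform steps 1–3 for each agent and each forecast $\hat p$ whose entries are multiples of $1/G$.

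1. Compute $Q_U=Q^{\hat p}+\theta/2$ and $Q_L=Q^{\hat p}-\theta/2$.
2. At each node $v$, discard $a$ if $Q_L(v,a')>Q_U(v,a)$ for some $a'\in B(v)$.
3. List all cells $(W,f)$ in which $f$ contains only actions kept for this $\hat p$.

Then repeat step 4 until nothing changes.

4. Let $K_i$ be the convex hull of the influences of all flows in the remaining cells of agent $i$'s opponent. Remove any cell $F$ of agent $i$ with $Z(F)\cap K_i=\emptyset$.

---

Table 1: The cell elimination algorithm.

THEOREM 3. *For every $G$, a policy is a survivor if and only if its flow lies in $X(F)$ for a cell $F$ left by the algorithm. For fixed $k$, this decides POSG-LIVE($k$) in time polynomial in the input length, $G$, and the number of listed cells. The same time suffices to decide whether a mixed Nash equilibrium meets given lower bounds on the payoffs.*

Proof: We first show that every influence $z$ is fitted by a listed cell. By (2), there is a forecast $p$ with $z(\rho')=z(\rho)p(v')$ on every transition between nodes. Backward induction gives $Q_z(v,a)=z(\rho)Q^p(v,a)$. So $z$ is fitted by the cell in which $W$ is the support of $z$ and $f(v)$ is the set of maximizers of $Q^p(v,\cdot)$.

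Some grid forecast $\hat p$ is within $1/G$ of $p$ in every entry. Values lie in $[0,T]$, so each layer adds at most $MT/G$ to the difference between $Q^p$ and $Q^{\hat p}$. Hence $Q_L\le Q^p\le Q_U$. No maximizer of $Q^p$ is discarded, and the cell is listed.

Consider the listed cells that fit the influence of some belief on survivors. They contain the flows of all survivors. While they all remain, $K_i$ contains the influence of every belief on survivors, so none of them can be removed.

Conversely, take the policies whose flows lie in the final cells. By the decomposition following (1), every point of $K_i$ is the influence of a belief on such policies. Each final cell $F$ of agent $i$ has $Z(F)\cap K_i\ne\emptyset$. These policies are therefore self-supporting, and so they are survivors.

Each test in step 4 is a linear program [2]: give every opposing cell a scaled flow, and require the root values to sum to 1. A pair $(s,a)$ is used exactly when some final cell permits positive flow on $a$ at a node $(s,\rho)$, and some opposing final cell permits positive flow through a compatible node of that layer. Linear programs test this too.

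Finally, mean flows $x_1,x_2$ form an equilibrium exactly when there are listed cells $F_1,F_2$ such that $x_i\in X(F_i)$ and the opposing influence lies in $Z(F_i)$, for $i=1,2$. The payoffs are the variables $V(\mathrm{root})$. This is one linear program per pair of cells. □

Proof of the upper bounds in Theorem 1: For fixed $k$ there are $2^{O(N)}$ cells. Theorem 3 with $G=1$ gives membership in EXP.

Let $k\le2$. Some agent $i$ either has no blockable pair, or has exactly one while its opponent has none in an earlier layer. In the first case, the influence on $i$ is constant. In the second, let $y$ be the probability that the opponent blocks that pair. Agent $i$ cannot affect $y$, and each coordinate of the influence is a fixed one of $1$, $y$ and $1-y$. In both cases, the influences of the opponent's survivors lie on a segment with endpoints given by two survivors $\sigma^-,\sigma^+$.

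Suppose that survivors $\pi$ of agent $i$ and $\sigma$ of its opponent use the queried pair. By Carathéodory's theorem, each of $\sigma,\sigma^-,\sigma^+$ is a best response to a belief on at most $M+1$ survivors of agent $i$. Each of those, and also $\pi$, is a best response to a mixture of $\sigma^-$ and $\sigma^+$. This gives self-supporting sets of constant size.

Replace each of these policies by a cell that fits its justifying influence. The resulting list is a certificate of polynomial size. The verifier checks that step 4 removes nothing from this list and that the list uses the queried pair. The converse direction in the proof of Theorem 3 shows that this check is sound. □

It remains to count the listed cells under noise. We use smoothed analysis [15], with an argument related to the winner-gap bounds of Beier and Vöcking [4]. The transitions and blocking rules may be chosen adversarially.

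THEOREM 4. *Fix $k$. Let $\phi\ge1$, $0<\delta<1$, and*
$$G=\left\lceil(8M^2N^4\phi)^{M+1}/\delta\right\rceil.$$
*Suppose that the rewards are independent random rationals in $[0,1]$, and that each falls in any interval of length $\lambda\ge1/G$ with probability at most $\phi\lambda$. Then with probability at least $1-\delta$, both problems of Theorem 3 are solved exactly in time polynomial in the input length, $\phi$ and $1/\delta$.*

For example, start from arbitrary rewards in $[0,1-\varepsilon]$ and add to each an independent uniform multiple of $\varepsilon/G$ in $[0,\varepsilon)$. The hypothesis then holds with $\phi=2/\varepsilon$.

Proof: Fix an agent and a grid forecast $\hat p$. Reveal the agent's rewards one at a time, from the last layer to the first. Call $(s,a)$ *close* if there are a node $v$ with state $s$ and an earlier revealed pair $(s,a')$ such that $a,a'\in B(v)$ and
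$$|Q^{\hat p}(v,a)-Q^{\hat p}(v,a')|\le\theta.$$

When $R_i(s,a)$ is revealed, everything else in this difference is already determined. So the pair is close only if its reward falls in one of at most $MN$ intervals of length $2\theta$. Given the earlier rewards, this has probability at most $2MN\phi\theta$. Hence any $M+1$ specified pairs are all close with probability at most $(2MN\phi\theta)^{M+1}$.

There are two agents, at most $(2G)^M$ grid forecasts for each, and at most $N^{M+1}$ choices of pairs. Since $T\le N$, the probability that some grid forecast has more than $M$ close pairs is at most
$$2(2G)^M\left(\frac{4M^2N^4\phi}{G}\right)^{M+1}=\frac{(8M^2N^4\phi)^{M+1}}{G}\le\delta.$$

Suppose this does not happen, and let $1+e_v$ actions be kept at node $v$ for a given forecast. Their values are within $\theta$ of one another, so all but the first revealed belong to close pairs. Each state occurs in at most $M$ nodes, so $\sum_v e_v\le M^2$. The number of choices of $f$ is
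$$\prod_v\big(2^{1+e_v}-1\big)\le\prod_v4^{e_v}\le4^{M^2}.$$
There are at most $2^M$ choices of $W$. Each agent therefore lists at most $(4G)^M4^{M^2}$ cells, which is polynomial in $N$, $\phi$ and $1/\delta$. Theorem 3 completes the proof. □

## 5. REFERENCES

[1] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22, 2004.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[5] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

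[6] V. Conitzer and T. Sandholm. Complexity of (iterated) dominance. In *Proceedings of the ACM Conference on Electronic Commerce*, 2005.

[7] A. Deligkas, J. Fearnley, and R. Savani. Path polymatrix games are PPAD-hard. arXiv:2002.12119.

[8] S. Ganzfried. Dominated actions in imperfect-information games. arXiv:2504.09716.

[9] J. Garg, A. X. Jiang, and R. Mehta. Bilinear games: Polynomial time algorithms for rank based subclasses. arXiv:1109.6182.

[10] A. Guo and V. Lesser. Stochastic planning for weakly-coupled distributed agents. In *Proceedings of AAMAS*, 2006.

[11] E. A. Hansen, D. S. Bernstein, and S. Zilberstein. Dynamic programming for partially observable stochastic games. In *Proceedings of AAAI*, 2004.

[12] D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14(2), 1996.

[13] R. Mehta. Constant rank bimatrix games are PPAD-hard. In *Proceedings of STOC*, 2014.

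[14] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 52(4), 1984.

[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[16] S. J. Witwicki and E. H. Durfee. Influence-based policy abstraction for weakly-coupled Dec-POMDPs. In *Proceedings of ICAPS*, 2010.

[17] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *Proceedings of ICML*, 2018.
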